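\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Ht}{\tilde H}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Output Statistics of Distributed and Linear Binning: Tsallis Divergence of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kavian, Mojahedian, Yassaee, Mirmohseni and Aref showed that fully random binning of one memoryless source has vanishing Tsallis divergence $T_\alpha$, $\alpha>1$, at rates below a conditional R\'enyi entropy. We strengthen this theorem in two ways. First, for any number of separately binned finite sources and every $\alpha\in(0,\infty)$, we determine the one-shot expectation of $T_\alpha$ up to factors that depend only on $\alpha$ and the number of sources. For i.i.d.\ sources this gives the rate region and the exact exponent. Second, we prove an entropy inequality for every binary linear map and every $\alpha\in[1,\infty]$. If the inputs are independent bits, each with its own side information, the conditional R\'enyi entropy of the output is at least the Shannon entropy of the output for Bernoulli inputs of matching entropies. Consequently, for a single binary memoryless source, every two-universal linear family attains the threshold at all orders at once, in expectation for the R\'enyi divergence and in probability for the Tsallis divergence. The inequality fails over $\F_3$, and the consequence fails without linearity. We apply the results to multiple-access wiretap channels with uniform inputs.
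\end{abstract}

\section{Introduction}

The distance of a key from being uniform and independent of an observer's data is usually measured by a divergence. We work with the R\'enyi and Tsallis divergences
\begin{align*}
D_\alpha(p\|q)=\frac{1}{\alpha-1}\ln\sum_xp(x)^\alpha q(x)^{1-\alpha},\qquad
T_\alpha(p\|q)=\frac{e^{(\alpha-1)D_\alpha(p\|q)}-1}{\alpha-1}.
\end{align*}
At $\alpha=1$ both are defined as the KL divergence. The criterion becomes stricter as $\alpha$ grows, and ends at $D_\infty(p\|q)=\ln\max_xp(x)/q(x)$.

Random binning is the standard way to produce such keys. The theorem of Yassaee, Aref and Gohari on the output statistics of random binning (OSRB) \cite{YAG} treats several correlated sources, each binned separately, under total variation. Kavian \emph{et al.} \cite{KMYMA} developed a Tsallis version for a single source $X$ with side information $Z$. Their main result \cite[Theorem~1]{KMYMA} concerns $\alpha\in(1,\infty)$. It says that the expected divergence tends to zero at rates below the conditional R\'enyi entropy $\Ht_\alpha(X|Z)$, and to infinity at rates above it. They also treat $\alpha<1$ and $\alpha=\infty$.

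More is now known for a single source. Hayashi \cite{Hayashi} and Hayashi and Tan \cite{HT} gave exponential bounds for two-universal hashing at orders up to $2$. Li, Qiu and Zhang found the exact exponent of fully random binning for $\alpha\ge2$ \cite{LQZ1}, and strong converse exponents \cite{LQZ2}, both with quantum side information. The corresponding resolvability problem is treated in \cite{YT,Yu}.

Above order $2$, the known guarantees for hashing use more than pairwise independence. They require independence that grows with $\alpha$ \cite{PBk}, or a uniformly random linear code \cite{PBlin,YL}. Pathegama and Barg \cite{PBlin} ask whether smaller linear ensembles suffice. For a Bernoulli source without side information and $\alpha\in\{2,3,\dots,\infty\}$, they showed in \cite{PBsm} that the divergence of a linear map is bounded by its divergence on an erasure source. That result rests on an inequality of Samorodnitsky \cite{Sam}, which was extended to real orders $\alpha\ge2$ in \cite{AHO}.

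Our first contribution is a two-sided formula for $K$ finite sources, binned separately into $M_1,\dots,M_K\ge2$ bins. For every $\alpha\in(0,\infty)$, Theorem~\ref{thm:oneshot} shows that
\begin{align}\label{eq:intro}
\E_{\mathcal B}[T_\alpha]\asymp\sum_{\emptyset\ne S\subseteq[K]}\E\left[\frac{\big(1+p(X_S|Z)\prod_{j\in S}M_j\big)^{\alpha-1}-1}{\alpha-1}\right].
\end{align}
The constants depend only on $\alpha$ and $K$. For i.i.d.\ sources we deduce the rate region and the exact exponent (Theorem~\ref{thm:iid}). The case $K=1$ contains \cite[Theorems~1--3]{KMYMA}.

Our second contribution is an inequality for each individual binary matrix $\A$. Let $(X_i,Z_i)$ be independent pairs with $X_i$ binary, and let $W_i$ be independent bits with $H(W_i)=\Ht_\alpha(X_i|Z_i)$. Theorem~\ref{thm:compare} states that
\begin{align}\label{eq:intro2}
\Ht_\alpha(\A X^n|Z^n)\ge H(\A W^n),\qquad 1\le\alpha\le\infty.
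\end{align}
Thus a linear map needs to be tested only on one Bernoulli source, and only under the KL divergence. For a binary source, Toeplitz hashing and a deterministic polar map therefore attain the threshold at every order (Theorem~\ref{thm:linear}).

At $\alpha=1$, \eqref{eq:intro2} is a known consequence of Mrs.\ Gerber's lemma \cite{WZ,SSZ}. R\'enyi bounds for the sum of two bits, with the same order on both sides, appear in \cite{Hirche}. For $\alpha\ge2$ we combine the erasure comparison of \cite{Sam,AHO,PBsm} with a step that handles side information. The main work is the range $1<\alpha<2$, where the comparison with an erasure source of equal entropy is false. There we lower the order continuously while deforming the source. Differentiating in the order is an idea from Gross's proof of hypercontractivity \cite{Gross}.

Section~\ref{sec:pre} collects notation and known inequalities. Section~\ref{sec:ent} proves \eqref{eq:intro2}. Section~\ref{sec:osrb} contains the binning theorems, Section~\ref{sec:app} applies them to wiretap channels, and Section~\ref{sec:con} concludes. Two technical lemmas are proved in the Appendix.

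\section{Preliminaries}\label{sec:pre}

\subsection{Notations and Definitions}
Alphabets are finite and logarithms are natural. We write $[K]=\{1,\dots,K\}$, and $p^U$ for a uniform distribution. The conditional R\'enyi entropy of \cite{Hayashi,KMYMA} is
\begin{align*}
\Ht_\alpha(X|Z)=\frac1{1-\alpha}\ln\sum_zp(z)\sum_xp(x|z)^\alpha .
\end{align*}
Its limits are $\Ht_1(X|Z)=H(X|Z)$ and $\Ht_\infty(X|Z)=-\ln\max_{x,z}p(x|z)$, where only $z$ with $p(z)>0$ are considered. It is nonincreasing in $\alpha$ and additive over independent pairs, and it does not increase when $X$ is replaced by a function of $X$. For constant $Z$ it is the R\'enyi entropy $H_\alpha(X)$. We put $\bar\alpha=\max\{\alpha,1\}$.

For a bin index $B$ with $M$ possible values, $T_\alpha(B|Z)$ and $D_\alpha(B|Z)$ denote the divergences of $P(b,z)$ from $p^U(b)p(z)$. Thus
\begin{align}\label{eq:DH}
D_\alpha(B|Z)=\ln M-\Ht_\alpha(B|Z).
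\end{align}

\begin{definition}[Distributed random binning]
Let $(X_1,\dots,X_K,Z)\sim p$. The maps $\mathcal B_j:\mathcal X_j\to[M_j]$, $j\in[K]$, have mutually independent uniform values. We set $B=(\mathcal B_j(X_j))_{j\in[K]}$. For $S\subseteq[K]$ we put
\begin{align*}
X_S=(X_j)_{j\in S},\qquad M_S=\prod_{j\in S}M_j,\qquad a_S=M_S\,p(X_S|Z),
\end{align*}
so that $a_\emptyset=1$. Divergences are computed for fixed maps, and $\E_{\mathcal B}$ averages over the maps.
\end{definition}

\begin{definition}[Linear binning]
A matrix $\A\in\F_2^{k\times n}$ assigns the index $\A x^n$ to $x^n\in\F_2^n$. A random matrix is \emph{two-universal} if $\Prob[\A x^n=0]\le2^{-k}$ for every $x^n\neq0$. A uniformly random Toeplitz matrix is an example.
\end{definition}

The \emph{bias} of a bit $V$ is $\E(-1)^V$. For $s>0$ and $t\in[0,1]$ define
\begin{align*}
g(t)=\frac{(1+t)^{1+s}+(1-t)^{1+s}}2,\qquad d_s(t)=\frac1s\ln g(t),\qquad d_0(t)=\lim_{s\downarrow0}d_s(t).
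\end{align*}
A bit $V$ of bias $t$ has $H_{1+s}(V)=\ln2-d_s(t)$.

\subsection{Some useful inequalities}
We use the following known facts.
\begin{enumerate}
\item \emph{Mrs.\ Gerber's lemma} \cite{WZ}. For $v\in[0,1]$, the function $c\mapsto d_0(v\,d_0^{-1}(c))$ is concave on $[0,\ln2]$.
\item \emph{Subadditivity of entropy} \cite[Ch.~4]{BLM}. Let $\Ent f=\E[f\ln f]-\E f\ln\E f$. If $f\ge0$ is a function of independent variables, then $\Ent f\le\sum_i\E\Ent_if$, where $\Ent_i$ acts on the $i$th variable only.
\item \emph{Rosenthal's inequality} \cite{Ros}. For independent $Y_i\ge0$ and $q\ge1$,
\[\E\Big(\sum_iY_i\Big)^q\le C_q\Big[\Big(\sum_i\E Y_i\Big)^q+\sum_i\E Y_i^q\Big].\]
\item \emph{Symmetrization and Khintchine's inequality} \cite{dlPG}. Let $r\ge2$, and let all $\epsilon$'s be independent uniform signs. For independent $Y_i$,
\[\E\Big|\sum_i(Y_i-\E Y_i)\Big|^r\le2^r\,\E\Big|\sum_i\epsilon_iY_i\Big|^r.\]
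For real coefficients $f(x_1,\dots,x_K)$,
\[\E\Big|\sum_xf(x)\prod_{j=1}^K\epsilon_j(x_j)\Big|^r\le C_{r,K}\Big(\sum_xf(x)^2\Big)^{r/2}.\]
\end{enumerate}

\section{Conditional R\'enyi entropy under linear maps}\label{sec:ent}

In this section the subscript $i$ indexes the letters of a single binary source.

\begin{theorem}\label{thm:compare}
Let $\alpha\in[1,\infty]$, and let $(X_i,Z_i)$, $i\in[n]$, be independent pairs with $X_i\in\F_2$. Let $W_1,\dots,W_n$ be independent bits with $H(W_i)\le\Ht_\alpha(X_i|Z_i)$. Then every matrix $\A\in\F_2^{k\times n}$ satisfies
\begin{align*}
\Ht_\alpha(\A X^n|Z^n)\ge H(\A W^n).
\end{align*}
\end{theorem}

The identity matrix shows that no larger entropies $H(W_i)$ can be allowed. The proof needs two lemmas. The first isolates one coordinate. It is the usual symmetry property of extrinsic messages \cite{RU}.

\begin{lemma}\label{lem:coord}
Let $\A$ have full row rank $k$, and let $V_1,\dots,V_n$ be independent bits with biases $\rho_i\in[0,1]$. Put $\xi_i=(-1)^{V_i}$ and $L=2^kp_{\A V^n}(\A V^n)$. For each $i$, almost surely,
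\begin{align*}
L=L_0\,(1+\rho_iv\,\xi_i\eta).
\end{align*}
Here $L_0>0$, $v\in[0,1]$ and $\eta\in\{\pm1\}$ are functions of $(V_j)_{j\ne i}$ that do not involve $\rho_i$, and $\E[\eta\,|\,L_0,v]=v$ whenever $v>0$.
\end{lemma}

\begin{proof}
Let a prime denote deletion of coordinate $i$, and let $p'$ be the law of $(V_j)_{j\neq i}$. On $\F_2^{n-1}$ define $L_0$ and $u\in[-1,1]$ by
\begin{align*}
L_0(e)=2^{k-1}\!\!\sum_{c\in\ker\A}p'(e+c'),\qquad L_0(e)u(e)=2^{k-1}\!\!\sum_{c\in\ker\A}(-1)^{c_i}p'(e+c').
\end{align*}
Then $L=2^k\sum_{c\in\ker\A}p(V^n+c)=L_0(1+\rho_i\xi_iu)$. Translating $e$ by $c'$ preserves $L_0$ and multiplies $u$ by $(-1)^{c_i}$. Averaging over these translations gives, for every function $f$,
\begin{align*}
\E f(L_0,u)=2^{1-n}\sum_eL_0\Big[\frac{1+u}2f(L_0,u)+\frac{1-u}2f(L_0,-u)\Big].
\end{align*}
Take $v=|u|$ and let $\eta$ be the sign of $u$.
\end{proof}

For the second lemma, let $\xi$ and $\eta$ be independent signs with means $\rho$ and $v$, and define
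\begin{align*}
\mathcal E(v)=\E_\eta\Ent_\xi\big[(1+\rho v\,\xi\eta)^s\big].
\end{align*}

\begin{lemma}\label{lem:two}
\begin{enumerate}
\item If $s\ge1$ and $\rho,v\in[0,1]$, then $g(\rho v)\le g(v)^\lambda$, where $\lambda=d_s(\rho)/\ln2$.
\item There are functions $\kappa,\mu$ of $(s,\rho)\in(0,1]\times(0,1)$ with the following properties. They take values in $[0,2(1-\rho^2)]$ and are smooth apart from a jump at $s=2/3$. For all $v\in[0,1]$, with $t=\rho v$,
\begin{align}\label{eq:two}
\mathcal E(v)+\kappa\,g(t)\ln g(t)\le\mu\,t\,g'(t),
\end{align}
and equality holds at $v=1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:two}. Part 1 is the two-point inequality of \cite{Sam,AHO}, for which we include a short proof.

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Deleting dependent rows changes neither side, so let $\A$ have full row rank $k$. With $V^n$ and $L$ as in Lemma~\ref{lem:coord}, put
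\begin{align*}
F(s,\rho)=k\ln2-H_{1+s}(\A V^n),\qquad s\ge0,\quad\rho\in[0,1]^n .
\end{align*}
This function is continuous. It equals $\frac1s\ln\E L^s$ for $s>0$, and $\E\ln L$ for $s=0$. Fix $i$ and write $\langle f\rangle=\E[L_0^sf]/\E L_0^s$. Lemma~\ref{lem:coord} gives
\begin{align}
F(s,\rho)&=F(s,\rho)\big|_{\rho_i=0}+\tfrac1s\ln\langle g(\rho_iv)\rangle\qquad(s>0),\label{eq:Fs}\\
F(0,\rho)&=F(0,\rho)\big|_{\rho_i=0}+\E\,d_0(\rho_iv).\label{eq:F0}
\end{align}

\emph{Step 1: Shannon entropy.}
Define $\Psi$ on $[0,\ln2]^n$ by $\Psi(d_0(\rho_1),\dots,d_0(\rho_n))=F(0,\rho)$. The function in Mrs.\ Gerber's lemma is concave and nondecreasing, vanishes at $0$, and is at most $c$. By \eqref{eq:F0}, $\Psi$ is therefore concave and nondecreasing in each variable separately. In each variable it has, at every point, a supporting line with slope in $[0,1]$.

Steps 2 and 3 will show that, for all $s>0$,
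\begin{align}\label{eq:goal}
F(s,\rho)\le\Psi\big(d_s(\rho_1),\dots,d_s(\rho_n)\big).
\end{align}
By Jensen's inequality in each variable, it suffices to find independent random biases $\rho_i^*\in[0,1]$ such that
\begin{align}\label{eq:suff}
\E\,d_0(\rho_i^*)=d_s(\rho_i)\ \text{ for all }i,\qquad F(s,\rho)\le\E F(0,\rho^*).
\end{align}

\emph{Step 2: $s\ge1$.}
Let $\lambda_i=d_s(\rho_i)/\ln2$. Part 1 of Lemma~\ref{lem:two} and Jensen's inequality give $\langle g(\rho_iv)\rangle\le\langle g(v)\rangle^{\lambda_i}$. By \eqref{eq:Fs},
\begin{align*}
F(s,\rho)\le\lambda_iF(s,\rho)\big|_{\rho_i=1}+(1-\lambda_i)F(s,\rho)\big|_{\rho_i=0}.
\end{align*}
Applying this to each coordinate yields $F(s,\rho)\le\E F(s,\rho^*)$, with independent $\rho_i^*\sim\mathrm{Bernoulli}(\lambda_i)$. When all biases are $0$ or $1$, $\A V^n$ is uniform on a subspace, so $F(s,\rho^*)=F(0,\rho^*)$. This proves \eqref{eq:suff}.

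\emph{Step 3: $s<1$.}
Call the given parameter $s_0$. By continuity of both sides of \eqref{eq:goal}, we may assume that the given biases lie in $(0,1)$. For each $i$, solve
\begin{align}\label{eq:ode}
s\,\frac{d\rho_i}{ds}=-\mu(s,\rho_i)\,\rho_i,\qquad s\,\frac{d\lambda_i}{ds}=\kappa(s,\rho_i)\,\lambda_i
\end{align}
backwards from $s=s_0$, starting from the given bias and $\lambda_i=1$. As $s$ decreases, $\rho_i$ does not decrease and $\lambda_i$ stays in $(0,1]$. Since $\mu\le2(1-\rho_i^2)$, the bias cannot reach $1$ at a positive $s$. Hence the solution exists on $(0,s_0]$.

Let $\delta_i\sim\mathrm{Bernoulli}(\lambda_i(s))$ be independent, and set
\begin{align*}
\bar F(s)=\E_\delta\,F\big(s,(\delta_1\rho_1(s),\dots,\delta_n\rho_n(s))\big).
\end{align*}
At fixed biases, subadditivity of entropy gives
\begin{align*}
\partial_sF=\frac{\Ent L^s}{s^2\,\E L^s}\le\sum_i\frac{\E\Ent_iL^s}{s^2\,\E L^s}.
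\end{align*}
By Lemma~\ref{lem:coord}, the $i$th term is zero if $\delta_i=0$. If $\delta_i=1$, it equals $\langle\mathcal E(v)\rangle/(s^2\langle g(t)\rangle)$, where $t=\rho_iv$. The derivatives of $\bar F$ with respect to $\rho_i$ and $\lambda_i$ are read from \eqref{eq:Fs}. Together with \eqref{eq:ode}, they give, for $s\ne2/3$,
\begin{align}\label{eq:flow}
\frac{d\bar F}{ds}\le\sum_i\frac{\lambda_i}{s^2}\,\E_{(\delta_j)_{j\ne i}}\left[\frac{\langle\mathcal E(v)\rangle-\mu\langle tg'(t)\rangle}{\langle g(t)\rangle}+\kappa\ln\langle g(t)\rangle\right].
\end{align}
Jensen's inequality gives $\langle g\rangle\ln\langle g\rangle\le\langle g\ln g\rangle$. Since $\kappa\ge0$, \eqref{eq:two} shows that every bracket in \eqref{eq:flow} is nonpositive. Hence $\bar F(s_0)\le\bar F(s)$ for $0<s\le s_0$.

Now apply the same computation to the $1\times1$ identity matrix. There $v=1$, and every inequality used is an equality. Therefore $\lambda_i(s)\,d_s(\rho_i(s))$ is constant along \eqref{eq:ode}. As $s\downarrow0$, the monotone functions $\rho_i$ and $\lambda_i$ converge. The limiting variables $\rho_i^*=\delta_i\rho_i(0+)$ satisfy \eqref{eq:suff}.

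\emph{Step 4: side information.}
Let $\alpha=1+s\in(1,\infty)$, and put
\begin{align*}
c_i(z)=\ln2-H_\alpha(X_i|Z_i=z),\qquad\bar c_i=\ln2-\Ht_\alpha(X_i|Z_i).
\end{align*}
Then $\E e^{s(c_i(Z_i)-\bar c_i)}=1$. Given $Z^n$, the $X_i$ are independent. Complementing those with negative bias only translates $\A X^n$. So \eqref{eq:goal} gives
\begin{align}\label{eq:side}
e^{s(k\ln2-\Ht_\alpha(\A X^n|Z^n))}\le\E\,e^{s\Psi(c_1(Z_1),\dots,c_n(Z_n))}.
\end{align}
Condition on all $Z_j$ with $j\ne i$. Let $\gamma\in[0,1]$ be the slope of a supporting line of $\Psi$, in its $i$th variable, at $\bar c_i$. Jensen's inequality gives $\E e^{s\gamma(c_i(Z_i)-\bar c_i)}\le1$. Hence replacing $c_i(Z_i)$ by $\bar c_i$ does not decrease the right side of \eqref{eq:side}. Doing so for all $i$ and using the monotonicity of $\Psi$, we obtain
\begin{align*}
k\ln2-\Ht_\alpha(\A X^n|Z^n)\le\Psi(\bar c_1,\dots,\bar c_n)\le k\ln2-H(\A W^n).
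\end{align*}
The first inequality extends to $\alpha=1$ and $\alpha=\infty$ by continuity, and the second holds there for the same reason as before.
\end{proof}

\begin{remark}
For $1<\alpha<2$, Step 3 cannot be replaced by Step 2. A Bernoulli$(\varepsilon)$ bit has R\'enyi entropy $h=(\alpha\varepsilon-\varepsilon^\alpha)/(\alpha-1)+O(\varepsilon^2)$. The sum of two independent copies has R\'enyi entropy $2h-\Theta(\varepsilon^\alpha)$. The erasure comparison would require at least $2h-h^2/\ln2$.
\end{remark}

\begin{remark}\label{rem:F3}
Theorem~\ref{thm:compare} fails over $\F_3$, however the $W_i$ of matching entropy are chosen. If $X_1,X_2$ are independent and uniform on $\{0,1\}\subset\F_3$, then $H_\infty(X_i)=H_\infty(X_1+X_2)=\ln2$. Independent $W_1,W_2\in\F_3$ of entropy $\ln2$ always have $H(W_1+W_2)>\ln2$, because equality would make the law of $W_1$ invariant under a nonzero shift.
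\end{remark}

\section{Statistics of random binning}\label{sec:osrb}

\subsection{Distributed random binning in one shot}
Define
\begin{align*}
\omega(a)=\int_0^a(1+t)^{\alpha-2}\,dt=\frac{(1+a)^{\alpha-1}-1}{\alpha-1},
\end{align*}
which is $\ln(1+a)$ at $\alpha=1$.

\begin{theorem}\label{thm:oneshot}
Let $\alpha\in(0,\infty)$ and $K\ge1$. There are constants $c,C>0$, depending only on $\alpha$ and $K$, such that for every finite source and all $M_1,\dots,M_K\ge2$,
\begin{align*}
c\sum_{\emptyset\ne S\subseteq[K]}\E\,\omega(a_S)\ \le\ \E_{\mathcal B}\,T_\alpha(B|Z)\ \le\ C\sum_{\emptyset\ne S\subseteq[K]}\E\,\omega(a_S).
\end{align*}
For $\alpha\le2$ one may take $C=1$.
\end{theorem}

All three expressions are averages over $z$, so we fix $z$ and suppress it. Put $I_j(x_j)=M_j\one\{\mathcal B_j(x_j)=1\}$, which has mean $1$ and variance $M_j-1$. Define
\begin{align*}
L_S=\sum_{x_S}p(x_S)\prod_{j\in S}I_j(x_j),\qquad U_S=\sum_{x_S}p(x_S)\prod_{j\in S}\big(I_j(x_j)-1\big).
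\end{align*}
Then $L:=L_{[K]}=1+\sum_{S\ne\emptyset}U_S$. The next lemma is derived in Appendix~\ref{app:mom} by the method of Gin\'e, Lata{\l}a and Zinn for decoupled $U$-statistics \cite{GLZ}.

\begin{lemma}\label{lem:mom}
For $r\ge2$ and $S\ne\emptyset$, we have $\E_{\mathcal B}|U_S|^r\le C_{r,K}\sum_{J\subseteq S}\E\big[a_J^{r/2-1}a_S^{r/2}\big]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:oneshot}]
Constants may change from line to line. Let
\begin{align*}
\Phi(u)=\frac{u^\alpha-1-\alpha(u-1)}{\alpha-1},
\end{align*}
read as $u\ln u-u+1$ at $\alpha=1$. It satisfies $\Phi(1)=\Phi'(1)=0$ and $\Phi''(u)=\alpha u^{\alpha-2}$. By symmetry among the bins, the quantity to be estimated is $T=\E_{\mathcal B}\Phi(L)$.

Let $\E_x$ denote expectation over the maps, conditioned on $\mathcal B_j(x_j)=1$ for all $j\in S$. For any function $f$ of the maps,
\begin{align}\label{eq:bias}
\E_{\mathcal B}[L_Sf]=\sum_{x_S}p(x_S)\,\E_xf .
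\end{align}
Write $J(x,x')=\{j\in S:x_j=x_j'\}$. Grouping the tuples $x'_S$ according to this set gives
\begin{align}\label{eq:overlap}
\sum_{x'_S}p(x'_S)M_{J(x,x')}\le\sum_{J\subseteq S}a_J(x_J).
\end{align}

\emph{Upper bound for $\alpha\le2$.}
We use the Jensen argument familiar from the single-source case \cite{Hayashi,KMYMA}. The function $\omega$ is increasing and concave on $(-1,\infty)$, and subadditive on $[0,\infty)$. For $S=[K]$, the left side of \eqref{eq:overlap} is $\E_xL$. Hence
\begin{align*}
T=\sum_xp(x)\,\E_x\,\omega(L-1)\le\E\,\omega\Big(\sum_{J\ne\emptyset}a_J\Big)\le\sum_{J\ne\emptyset}\E\,\omega(a_J).
\end{align*}

\emph{Upper bound for $\alpha>2$.}
Here $\Phi(u)\le C(|u-1|^2+|u-1|^\alpha)$. Apply Lemma~\ref{lem:mom} with $r=2$ and $r=\alpha$. For $r=2$, each term is $\E a_S$. For $r=\alpha$, use
\begin{align*}
a_J^{\alpha/2-1}a_S^{\alpha/2}\le a_J^{\alpha-1}+a_S^{\alpha-1}\quad(J\ne\emptyset),\qquad a_S^{\alpha/2}\le a_S+a_S^{\alpha-1}\quad(J=\emptyset).
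\end{align*}
Since $a+a^{\alpha-1}\le\alpha\,\omega(a)$, the upper bound follows.

\emph{Lower bound, heavy tuples.}
Fix $S\neq\emptyset$. For $u\ge2$ we have $\Phi(u)\ge c\,u\,\omega(u)$, because $\Phi(u)/(u\,\omega(u))$ is positive, continuous, and has a positive limit at infinity. For any fixed maps, the bin containing $x_S$ has $M_SP(b_S)\ge a_S(x_S)$. Data processing therefore gives, for \emph{every} choice of maps,
\begin{align}\label{eq:heavy}
T_\alpha(B|Z)\ge\sum_{b_S}\frac{\Phi(M_SP(b_S))}{M_S}\ge c\,\E\big[\omega(a_S)\one\{a_S\ge2\}\big].
\end{align}

\emph{Lower bound, light tuples.}
Let $\mathcal G$ be the set of $x_S$ with $a_J(x_J)<2$ for all $J\subseteq S$. Put
\begin{align*}
\sigma=\E[a_S\one\{X_S\in\mathcal G\}],\qquad G=\sum_{x_S\in\mathcal G}p(x_S)\prod_{j\in S}\big(I_j(x_j)-1\big).
\end{align*}
Distinct products of the centered variables are orthogonal. Since $M_j\ge2$,
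\begin{align*}
\E_{\mathcal B}[(L_S-1)G]=\E_{\mathcal B}G^2=\sigma\prod_{j\in S}(1-1/M_j)\in[2^{-K}\sigma,\sigma].
\end{align*}
Under $\E_x$, the factors $I_j(x_j)-1$ become the constants $M_j-1$, and the summands of $G$ remain orthogonal. Thus
\[\E_xG^2\le\sum_{x'_S\in\mathcal G}p(x'_S)^2M_SM_{J(x,x')}.\]
Average over $x_S$ and use \eqref{eq:bias} and \eqref{eq:overlap}, with the roles of $x$ and $x'$ exchanged. This gives $\E_{\mathcal B}[L_SG^2]\le2^{K+1}\sigma$.

All real $y,v$ satisfy $yv\le\min\{v^2,|v|\}+y^2(1+|v|)$, as one sees by separating $|y|\le1$ from $|y|>1$. Also $\min\{v^2,|v|\}\le C\Phi(1+v)$ for $v\ge-1$. Take $v=L_S-1$ and $y=\varepsilon G$, so that $1+|v|\le2+L_S$. We get
\begin{align*}
\varepsilon2^{-K}\sigma\le C\,\E_{\mathcal B}\Phi(L_S)+\varepsilon^2(2+2^{K+1})\sigma .
\end{align*}
Since $L_S$ is a conditional expectation of $L$, we have $\E_{\mathcal B}\Phi(L_S)\le T$. Choosing $\varepsilon$ small in terms of $K$ gives $\sigma\le CT$.

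Finally, $\omega(a)\le Ca$ on $[0,2]$. By \eqref{eq:heavy} applied to the subsets of $S$,
\begin{align*}
\E\big[\omega(a_S)\one\{a_S<2\}\big]\le C\Big(\sigma+\sum_{\emptyset\ne J\subseteq S}\Prob[a_J\ge2]\Big)\le CT .
\end{align*}
Adding \eqref{eq:heavy} and summing over $S$ completes the proof.
\end{proof}

\subsection{Distributed random binning of i.i.d.\ sources}
Let $(X_1^n,\dots,X_K^n,Z^n)$ consist of $n$ independent copies of $(X_1,\dots,X_K,Z)$. Let $M_j=\Theta(e^{nR_j})$ with $R_j>0$. Put
\begin{align*}
R_S=\sum_{j\in S}R_j,\qquad\Delta_t(S)=(t-1)\big(\Ht_t(X_S|Z)-R_S\big),
\end{align*}
and consider the condition
\begin{align}\label{eq:region}
R_S<\Ht_{\bar\alpha}(X_S|Z)\qquad\text{for all }\emptyset\ne S\subseteq[K].
\end{align}

\begin{theorem}\label{thm:iid}
\begin{enumerate}
\item For $\alpha\in(0,\infty)$, $\E_{\mathcal B}T_\alpha(B|Z^n)\to0$ if and only if \eqref{eq:region} holds. For all positive rates,
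\begin{align*}
\lim_{n\to\infty}-\frac1n\ln\E_{\mathcal B}T_\alpha(B|Z^n)=
\begin{cases}
\min\limits_{S\ne\emptyset}\ \max\limits_{\bar\alpha\le t\le2}\Delta_t(S),&\alpha\le2,\\[2mm]
\min\limits_{S\ne\emptyset}\ \min\{\Delta_2(S),\Delta_\alpha(S)\},&\alpha\ge2.
\end{cases}
\end{align*}
\item If \eqref{eq:region} holds with $\alpha=\infty$, then $\E_{\mathcal B}\max_{b,z^n}|M_{[K]}P(b|z^n)-1|\to0$ exponentially fast. In particular, $\E_{\mathcal B}D_\infty(B|Z^n)\to0$.
\item Let $\alpha\in(0,\infty]$. If $R_S>\Ht_{\bar\alpha}(X_S|Z)$ for some $S$, then no sequence of binning maps has $D_\alpha(B|Z^n)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) We have $\E a_S^{t-1}=\Theta(e^{-n\Delta_t(S)})$. For $\alpha\ge2$, $\omega(a)$ is within constant factors of $a+a^{\alpha-1}$, so Theorem~\ref{thm:oneshot} gives the exponent.

For $\alpha<2$, $\omega(a_S)$ is within constant factors of $\min_{\bar\alpha\le t\le2}a_S^{t-1}$, except that at $\alpha=1$ the factor is $O(n)$. By the method of types, $\E\,\omega(a_S)$ has exponent
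\begin{align*}
\min_{q\ll p}\ \max_{\bar\alpha\le t\le2}\Big\{D(q\|p)-(t-1)\big(R_S+\E_q\ln p(X_S|Z)\big)\Big\},
\end{align*}
where $q$ ranges over laws of $(X_S,Z)$. The expression is convex in $q$ and affine in $t$, so the minimum and maximum may be exchanged. For fixed $t$, the minimum over $q$ is $\Delta_t(S)$.

By continuity and monotonicity of $\Ht_t$, the exponent is positive under \eqref{eq:region}. Now suppose $R_S\ge\Ht_{\bar\alpha}(X_S|Z)$ for some $S\neq\emptyset$. If $\alpha>1$, then $\E a_S^{\alpha-1}$ is bounded away from zero, while $a^{\alpha-1}\le\varepsilon+C_\varepsilon\,\omega(a)$ for every $\varepsilon>0$. If $\alpha\le1$, the central limit theorem gives $\liminf_n\Prob[a_S\ge\varepsilon]\ge1/2$ for some $\varepsilon>0$; this is immediate if $\ln p(X_S|Z)$ is constant. In both cases $\E\,\omega(a_S)$ does not tend to zero.

2) There is $\varepsilon>0$ such that, for large $n$, $a_S\le e^{-n\varepsilon}$ for all $S\neq\emptyset$ and all source sequences. Lemma~\ref{lem:mom} gives $\E_{\mathcal B}|L-1|^r\le C_{r,K}e^{-nr\varepsilon/2}$ for each $z^n$. Bounding the maximum by the $\ell^r$ norm, we obtain
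\begin{align*}
\E_{\mathcal B}\max_{b,z^n}|M_{[K]}P(b|z^n)-1|\le\big(C_{r,K}M_{[K]}|\mathcal Z|^n\big)^{1/r}e^{-n\varepsilon/2}.
\end{align*}
This decays exponentially for a sufficiently large fixed $r$.

3) For $\alpha\ge1$, data processing and \eqref{eq:DH} give $D_\alpha(B|Z^n)\ge\ln M_S-n\Ht_\alpha(X_S|Z)\to\infty$. For $\alpha<1$, use \eqref{eq:heavy} and $\Prob[a_S\ge2]\to1$.
\end{proof}

\begin{remark}
For $K=1$ and $\alpha\ge2$, the exponent is the classical case of \cite{LQZ1}. For $K=1$ and $1\le\alpha\le2$, its achievability goes back to \cite{Hayashi,HT}. For $K\ge2$, separate binning can lose sum rate, which does not happen at $\alpha=1$. If $(X_1,X_2)$ is uniform on $\{00,01,10\}$ and $\alpha>3$, then $H_\alpha(X_1)+H_\alpha(X_2)<\ln3=H_\alpha(X_1,X_2)$.
\end{remark}

\subsection{Linear binning of a binary source}
For $h\in[0,\ln2]$ and $\A\in\F_2^{k\times n}$, define the worst-case divergence
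\begin{align*}
\mathcal L_h(\A)=\sup D_\alpha(\A X^n|Z^n).
\end{align*}
The supremum is over all $\alpha\in(0,\infty]$ and all independent pairs $(X_i,Z_i)$ with $X_i\in\F_2$ and $\Ht_{\bar\alpha}(X_i|Z_i)\ge h$ for every $i$. The pairs need not be identically distributed.

\begin{theorem}\label{thm:linear}
Let $W^n$ be i.i.d.\ bits of Shannon entropy $h$. For every $\A\in\F_2^{k\times n}$,
\begin{align}\label{eq:worst}
\mathcal L_h(\A)=k\ln2-H(\A W^n).
\end{align}
Moreover, the following hold.
\begin{enumerate}
\item If $\A$ is two-universal and $k\ln2\le nR$, then
\begin{align*}
\E\,\mathcal L_h(\A)\le\inf_{0<\tau\le1}\frac1\tau\,e^{-n\tau(H_{1+\tau}(W_1)-R)} .
\end{align*}
This tends to zero exponentially fast for every $R<h$.
\item Let $\beta\in(0,1/2)$ and $n=2^m$. There are deterministic matrices $\A_n$, formed from rows of the polar transform, with $(k/n)\ln2\to h$ and $\mathcal L_h(\A_n)\le n2^{-n^\beta}$.
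\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:compare} and \eqref{eq:DH} give ``$\le$'' in \eqref{eq:worst} for $\alpha\ge1$. For $\alpha<1$, use $D_\alpha\le D_1$. Equality is attained by $\alpha=1$, $X^n=W^n$ and constant $Z^n$.

1) The right side of \eqref{eq:worst} equals $\E\ln[2^kp_{\A W^n}(\A W^n)]$, which we bound as in \cite{Hayashi}. By two-universality and Jensen's inequality, its mean over $\A$ is at most $\E\ln(1+2^kp(W^n))$. Now use $\ln(1+a)\le a^\tau/\tau$.

2) Let $U^n$ be the polar transform of $W^n$. By \cite[Lemma~1]{CBA}, the set $\mathcal V$ of indices with $H(U_i|U^{i-1})\ge(1-2^{-n^\beta})\ln2$ satisfies $|\mathcal V|/n\to h/\ln2$. Let $\A_nW^n=(U_i)_{i\in\mathcal V}$. Since conditioning reduces entropy, $H(\A_nW^n)\ge\sum_{i\in\mathcal V}H(U_i|U^{i-1})$. The claim follows from \eqref{eq:worst}.
\end{proof}

\begin{remark}
For an i.i.d.\ binary source and $R<\Ht_{\bar\alpha}(X|Z)$, part 1 gives $\E D_\alpha\to0$. For finite $\alpha$ it also gives $T_\alpha\to0$ in probability. It does not give $\E T_\alpha\to0$, which can fail. A random Toeplitz matrix is zero with probability $2^{1-n-k}$, and this event makes $\E T_\alpha$ diverge at any fixed positive rate once $\alpha$ is large.
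\end{remark}

\begin{remark}
For $\alpha>2$, linearity cannot be dropped. Let $N=2^n$, $M=2^k$ and $\theta=1/(1+\sqrt{N-1})$. Start with a uniformly random map $\F_2^n\to[M]$ whose bins have equal size, and choose one bin uniformly. Move each sequence to that bin, independently, with probability $\theta$. Two distinct sequences collide with probability
\begin{align*}
\theta^2+\frac{2\theta(1-\theta)}M+(1-\theta)^2\,\frac{N/M-1}{N-1}=\frac1M .
\end{align*}
By symmetry among the bins, the indices are uniform and pairwise independent. Let $X^n$ be uniform and $Z^n$ constant, so that the threshold is $\ln2$. With probability tending to one, the chosen bin has mass at least $\theta/2$. Then $D_\alpha\ge\ln M+\frac\alpha{\alpha-1}\ln\frac\theta2$. This diverges at every rate above $\frac{\alpha}{2(\alpha-1)}\ln2$, which is smaller than $\ln2$.
\end{remark}

\section{Applications}\label{sec:app}

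Consider a memoryless multiple-access wiretap channel $p(y,z|x_1,\dots,x_K)$. The legitimate receiver observes $Y$ and the eavesdropper observes $Z$. Entropies below are computed for independent uniform inputs, and $q(z^n)=\prod_ip(z_i)$ is the resulting output law at the eavesdropper. The inputs may be those of prefix channels chosen by the senders.

\begin{theorem}\label{thm:wt}
Let $\alpha\in(1,\infty]$. Suppose that $R_j,R_j'>0$ satisfy, for all $S\ne\emptyset$,
\begin{align*}
R'_S>H(X_S|X_{S^c},Y),\qquad R_S+R_S'<\Ht_\alpha(X_S|Z).
\end{align*}
Then there are codes with separate stochastic encoders and independent uniform messages of rates $R_1,\dots,R_K$ whose average error probability tends to zero and for which
\begin{align*}
D_\alpha\big(p(m_1,\dots,m_K,z^n)\,\|\,p^U(m_1,\dots,m_K)\,q(z^n)\big)\to0 .
\end{align*}
For finite $\alpha$, the same holds for $T_\alpha$. If $K=1$ and the input is binary, the codes can be taken to be coset codes built from any two-universal families of matrices.
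\end{theorem}

\begin{proof}
We follow the conversion from source coding to channel coding in \cite{YAG,KMYMA}. Bin each uniform sequence $X_j^n$ at random into a pair $(m_j,f_j)$ of rates $(R_j,R_j')$. With probability tending to one, the maps have three properties.
\begin{enumerate}
\item The divergence $D_\alpha$ of all indices given $Z^n$ is $o(1)$, by Theorem~\ref{thm:iid}.
\item The inputs can be decoded from $Y^n$ and $f=(f_1,\dots,f_K)$ with error probability $o(1)$, by the random binning proof of the Slepian--Wolf theorem \cite[Ch.~10]{EK}.
\item Each $P(m_j,f_j)$ is uniformly within a factor $1+o(1)$ of the uniform law. This is part 2 of Theorem~\ref{thm:iid} for one source and constant $Z$, since $R_j+R_j'<\ln|\mathcal X_j|$.
\end{enumerate}
Fix such maps. Now draw all $(m_j,f_j)$ uniformly and independently, and let sender $j$ transmit a uniform element of its bin. By the third property, the new joint law is at most $1+o(1)$ times the old one. So the first two properties persist.

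Under the new law, $f$ is uniform and independent of the messages. The error probability and $T_\alpha$ are therefore the averages of their values conditioned on $f$, and $D_\infty$ is the maximum of its conditional values. Markov's inequality gives one value of $f$ for which both requirements hold.

In the binary case, take $m=\A_1X^n$ and $f=\A_2X^n$ with independent two-universal matrices. The stacked matrix is two-universal, so Theorem~\ref{thm:linear} gives the first property. The Slepian--Wolf proof uses only collision probabilities, which gives the second. A divergence below $\ln2$ forces full row rank, which gives the third.
\end{proof}

\begin{remark}
For $K=1$, the secure rate is $\Ht_\alpha(X|Z)-H(X|Y)$. This is the rate of \cite[Corollary~2]{KMYMA} for a uniform input.
\end{remark}

\section{Conclusion}\label{sec:con}
We determined the expected Tsallis divergence of distributed random binning up to constant factors at every finite order, and deduced the rate region and exponent for i.i.d.\ sources. We also showed that, among binary sources with independent letters and a given entropy bound, the worst case for any linear binning map is a Bernoulli source under the KL divergence. Two-universality is therefore enough for linear binning of such sources at all orders. The results on linear binning concern a single binary source. By Remark~\ref{rem:F3}, an extension to general alphabets would need a different statement.

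\appendix

\subsection{Proof of Lemma~\ref{lem:two}}\label{app:two}

The notation introduced here is local to this proof. Put $\alpha=1+s$. For $t\in(0,1)$, write
\begin{align*}
t=\tanh y,\quad w=\tanh sy,\quad x=tw,\quad\beta=\frac wt,\quad A=\frac{2sy}{\sinh2sy},\quad B=\frac{2y}{\sinh2y}.
\end{align*}
A dot denotes $y\,\frac d{dy}$ at fixed $s$ and $\rho$. Thus $\dot t=Bt$ and $\dot w=Aw$. There is $m=m(t)>0$ with $(1\pm t)^s=m(1\pm w)$. Hence $g=m(1+x)$ and $tg'=\alpha mx$. With $\ell=\ln g$ and $Q=(1+x)\ell/x$, we get
\begin{align}\label{eq:ell}
\dot\ell=\alpha B\frac x{1+x},\qquad\dot Q=\alpha B-(A+B)\frac\ell x .
\end{align}
Endpoint values of the variables are covered by continuity.

\emph{Part 1.}
The ratio of the derivatives of $\ell$ and $x/(1+x)$ is $\alpha(1+x)/(1+A/B)$. For $s\ge1$, the ratio $A/B=s\sinh(2y)/\sinh(2sy)$ is nonincreasing in $y$, because $z\coth z$ increases with $z$. So the ratio of derivatives is increasing. Both functions vanish at $y=0$, hence their ratio $Q$ is increasing too.

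It follows that $t\ell'(t)/\ell(t)=\alpha/Q$ is decreasing. Therefore $v\mapsto\ell(\rho v)/\ell(v)$ is nondecreasing. Its value at $v=1$ is $\lambda$, which proves part 1.

\emph{Part 2: reduction to monotonicity.}
Now $s\le1$, so $\beta\le1$ and $A\ge B$. Let
\begin{align*}
c_j=\frac{1-\rho^{2j}}{2j}=\int_\rho^1\tau^{2j-1}d\tau .
\end{align*}
The integral form shows that $0\le c_j-c_{j+1}\le c_1-c_2=c_1^2$. Put $\phi(z)=(1+z)\ln(1+z)=z+\sum_{i\ge2}\frac{(-z)^i}{i(i-1)}$. By homogeneity of $\Ent$,
\[\mathcal E(v)=m\,\E[\phi(w\xi\eta)-\phi(w\rho\eta)].\]
Since $\E[\xi\eta]=\rho\,\E\eta=t$, expanding the series gives
\begin{align}\label{eq:N}
N:=\frac{\mathcal E(v)}{mx}=\sum_{j\ge1}c_j\Big[\frac{\beta w^{2j-2}}{2j-1}-\frac{w^{2j}}{2j+1}\Big]=c_1-(1-\beta)\bar\psi-J,
\end{align}
where
\begin{align*}
\bar\psi=\sum_{j\ge0}c_{j+1}\frac{w^{2j}}{2j+1},\qquad J=\sum_{j\ge1}(c_j-c_{j+1})\frac{w^{2j}}{2j+1}.
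\end{align*}
Dividing \eqref{eq:two} by $mx$ turns it into $N+\kappa Q\le\alpha\mu$. We choose
\begin{align*}
\kappa=\begin{cases}0,&s\le2/3,\\ 2sc_1/\alpha,&s>2/3,\end{cases}\qquad\qquad\mu=\frac1\alpha\,(N+\kappa Q)\big|_{t=\rho}.
\end{align*}
The dot derivative of $\ln(1+x)$ is $(A+B)x/(1+x)$. Comparing it with \eqref{eq:ell} and using $A\ge B$ gives
\begin{align}\label{eq:ellbound}
\ell\le\frac\alpha2\ln(1+x).
\end{align}
Thus $0\le Q\le2$. Also $0\le N\le c_1$, by $\mathcal E\ge0$ and \eqref{eq:N}. So $\kappa$ and $\mu$ lie in $[0,3c_1]$, and they have the stated smoothness. It remains to prove that $\dot N+\kappa\dot Q\ge0$ for $0<t\le\rho$.

\emph{A lower bound on $\dot N$.}
Let $\psi=\sum_{j\ge0}w^{2j}/(2j+1)=sy/w$, so that $\dot\psi=(1-A)\psi$. The sequence $c_{j+1}$ decreases while $2j$ increases. Chebyshev's association inequality, with weights $w^{2j}/(2j+1)$, therefore gives $\dot{\bar\psi}/\bar\psi\le\dot\psi/\psi=1-A$. Next, $c_1\le(1-t^2)/2$ and $(1-t^2)y=Bt$, so
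\begin{align*}
\dot J\le c_1^2\dot\psi\le c_1\,\frac{sB(1-A)}{2\beta}.
\end{align*}
Define
\begin{align*}
\chi(u)=\sum_{j\ge1}\frac{2u^{j-1}}{4j^2-1}.
\end{align*}
This function is increasing and convex on $[0,1]$, with $\chi(0)=2/3$ and $\chi(1)=1$. From $A=(1-w^2)\psi$ we get $1-A=w^2\chi(w^2)$, and likewise $1-B=t^2\chi(t^2)$. From now on $u=w^2$ and $\chi=\chi(u)$. Then $(1-A)/\beta=x\chi$, and
\begin{align}\label{eq:P}
P:=\beta(A-B)-(1-\beta)(1-A)=\beta(1-B)-(1-A)\ge(1-\beta)x\chi\ge0 .
\end{align}
Differentiating \eqref{eq:N}, and using $\dot\beta=\beta(A-B)$ and $\bar\psi\ge c_1$, we obtain
\begin{align}\label{eq:Ndot}
\dot N\ge\bar\psi P-\dot J\ge c_1\Big(P-\frac s2Bx\chi\Big).
\end{align}
We also need
\begin{align}\label{eq:beta}
(1-s)B\le1-\beta\le(1-s)A .
\end{align}
This is trivial for $s=1$. For $s<1$, the identity $1-\beta=\sinh((1-s)y)/(\sinh y\cosh sy)$ gives
\begin{align*}
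\frac{1-\beta}B&=\frac{\sinh((1-s)y)\cosh y}{y\cosh sy}\ge1-s,\\
\frac A{1-\beta}&=sy\big[\coth sy+\coth((1-s)y)\big]\ge\frac1{1-s}.
\end{align*}

\emph{The case $s\le2/3$.}
By \eqref{eq:P} and \eqref{eq:beta}, $P\ge(1-s)Bx\chi\ge\frac s2Bx\chi$. So $\dot N\ge0$ by \eqref{eq:Ndot}.

\emph{The case $s>2/3$.}
Put $\Lambda=3x/(6+4x)$. The function $x(1-\Lambda)-\ln(1+x)$ vanishes at $0$ and has derivative $4x^3/[(1+x)(6+4x)^2]$, so it is nonnegative. By \eqref{eq:ell} and \eqref{eq:ellbound},
\begin{align*}
\kappa\dot Q\ge c_1s\big[\Lambda(A+B)-(A-B)\big].
\end{align*}
By \eqref{eq:beta},
\begin{align*}
P-s(A-B)=(1-s)(A-B)-(1-\beta)(1-B)\ge-(1-s)B(1-A).
\end{align*}
Let $\sigma=(1-s)/s\in[0,1/2]$. Combining the last two bounds with \eqref{eq:Ndot} gives
\begin{align*}
\dot N+\kappa\dot Q\ge c_1sB\Big[\Lambda\Big(1+\frac AB\Big)-\frac{x\chi}2-\sigma u\chi\Big].
\end{align*}
The convex function $\sinh z/z$ lies above its tangent at $z=2sy$. Evaluating at $z=2y$ gives $A/B\ge1+\sigma\nu$, where
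\begin{align*}
\nu=2sy\coth(2sy)-1=(1+u)\psi-1=\sum_{j\ge1}\frac{4j}{4j^2-1}u^j .
\end{align*}
It therefore suffices to prove
\begin{align}\label{eq:last}
\Lambda(2+\sigma\nu)\ge\frac{x\chi}2+\sigma u\chi\qquad\text{for }0<u\le x<1,\quad0\le\sigma\le\tfrac12 .
\end{align}
For fixed $u$ and $x$, both sides are affine in $\sigma$, so we check the two endpoints.

At $\sigma=0$, we have $2\Lambda\ge3x/5\ge x\chi/2$.

At $\sigma=1/2$, \eqref{eq:last} is equivalent to
\[3(4+\nu)\ge\chi\,(6+4u+4x+6u/x).\]
The last factor is convex in $x$. On $[u,1]$ it is at most $\max\{12+8u,\,10+10u\}=12+8u$. Convexity of $\chi$ gives $12(1-\chi)\ge4(1-u)$. Hence
\begin{align*}
3(4+\nu)-\chi(12+8u)&\ge4(1-u)+\sum_{j\ge1}\frac{12j-16}{4j^2-1}u^j\\
&\ge4(1-u)-\frac43u+\frac12(u^2+u^3+u^4)\\
&\ge\frac16+\frac56(1-u)>0,
\end{align*}
where the last line uses $u^j\ge1-j(1-u)$. This proves \eqref{eq:last}, and with it the lemma. \hfill$\square$

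\subsection{Proof of Lemma~\ref{lem:mom}}\label{app:mom}

Let $q=r/2\ge1$. Symmetrize in one terminal at a time, conditioning on the others. Then apply Khintchine's inequality, conditioning on the maps. Since $I_j^2=M_jI_j$, this gives
\begin{align*}
\E_{\mathcal B}|U_S|^r\le C\,\E_{\mathcal B}\Big(\sum_{x_S}f(x_S)\prod_{j\in S}I_j(x_j)\Big)^q,\qquad f(x_S)=p(x_S)\,a_S(x_S).
\end{align*}
For one terminal and nonnegative coefficients $e(x_j)$, Rosenthal's inequality reads
\begin{align*}
\E_{\mathcal B_j}\Big(\sum_{x_j}e(x_j)I_j(x_j)\Big)^q\le C\Big[\Big(\sum_{x_j}e(x_j)\Big)^q+M_j^{q-1}\sum_{x_j}e(x_j)^q\Big].
\end{align*}
Apply it with the other maps held fixed. Each resulting term is the $q$th power of a nonnegative sum of the same form in the remaining terminals. By induction on $|S|$,
\begin{align*}
\E_{\mathcal B}|U_S|^r&\le C\sum_{J\subseteq S}M_J^{q-1}\sum_{x_J}\Big(\sum_{x_{S\setminus J}}f(x_S)\Big)^q
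=C\sum_{J\subseteq S}\E\Big[a_J^{q-1}\big(\E[a_S|X_J]\big)^q\Big].
\end{align*}
By Jensen's inequality, the $J$th term is at most $\E[a_J^{q-1}a_S^q]$. \hfill$\square$

\end{document}
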